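# The least bias in $f$-divergence estimation from unnormalized densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the optimal Bridge estimator is determined by the harmonic divergence between two densities. Xing (2021) estimates this divergence from the unnormalized densities and reports a positive bias with no known correction. We ask how much bias is forced by not knowing the ratio of normalizing constants. We first find all $f$-divergences that have an unbiased estimator. No nonzero bounded divergence is among them. We then estimate the harmonic divergence with exponentially small bias at every fixed pair of densities, and with no loss in asymptotic variance. In the worst case, the least bias from $n$ draws of each density has order $1/(n\log n)$ if the mean square error is polynomially bounded, and order $1/n^2$ if it is unrestricted. Finally, for every bounded $f$-divergence, we show that the least bias equals a polynomial approximation error up to a logarithmic factor.

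## 1 Introduction

Let $q_i=\tilde q_i/Z_i$, $i=1,2$, be densities with respect to a measure $\mu$ on a common support. Bridge sampling (Bennett, 1976; Meng and Wong, 1996) estimates $r=Z_1/Z_2$ from $n_i$ draws of each $q_i$. Its accuracy depends on the weighted harmonic divergence
$$H_\pi=1-\int\frac{q_1q_2}{(1-\pi)q_1+\pi q_2}\,d\mu,\qquad \pi\in(0,1).$$
For $\pi=n_2/(n_1+n_2)$, the asymptotic relative mean square error of the optimal Bridge estimator is
$$\Big(\frac1{n_1}+\frac1{n_2}\Big)\Big(\frac1{1-H_\pi}-1\Big).\tag{1}$$

The integrand in $H_\pi$ involves the unknown $r$. Xing (2021) deals with this by maximizing the variational bound of Nguyen et al. (2010) over a scalar. The maximum serves both as an error estimate and as the training loss of the $f$-GAN-Bridge estimator. Xing observes that it is biased upwards and leaves the bias uncorrected.

If $r$ were known, every $f$-divergence would be an ordinary expectation, and a sample mean would be unbiased. This suggests our question: *how much bias does ignorance of this one number force?* The question matters because bias survives averaging. For example, stochastic gradient descent on fresh batches targets the mean of the batch loss, however many batches it uses.

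### 1.1 Summary of our contributions

- Section 3 determines the $f$-divergences that have an unbiased estimator, for all sample sizes. It also shows that no nonconstant function of $H_\pi$ has one.
- Section 4 gives an estimator of $H_\pi$ that requires no optimization and has exponentially small bias. It then gives matching upper and lower bounds on the least bias in terms of the sample size, the overlap and the permitted mean square error.
- Section 5 treats all bounded $f$-divergences, with exact orders for the standard ones.

Section 2 sets up the problem and Section 6 works out an example. Proofs are in the supplementary material.

## 2 Divergence estimation and related works

Write $\ell=\tilde q_1/\tilde q_2=rq_1/q_2$. We observe independent draws $\omega_{ij}\sim q_i$, $j=1,\dots,n_i$, and set $\ell_{ij}=\ell(\omega_{ij})$. Expectation under $q_i$ is written $E_i$. For a convex $f$ on $(0,\infty)$ with $f(1)=0$, the $f$-divergence is $D_f=E_2f(\ell/r)$. We fix $\pi$ and put
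$$\theta=1-H_\pi,\qquad \kappa=\pi(1-\pi).$$
We call $\theta$ the overlap. Except in Section 3 and its proof, $n_1=n_2=n$.

**Definition 2.1 (Estimator).** An estimator is a measurable, possibly randomized, function of the ratios $\ell_{ij}$ that is integrable for each pair of densities considered.

Some restriction is needed, since a method given $\tilde q_1,\tilde q_2$ and $\mu$ could simply integrate. Our lower bounds vary only $\mu$ on a space of two or three points. They therefore also hold in the model of Kong et al. (2003), where the functions $\tilde q_i$ are known and $\mu$ is not.

Xing's estimator is the maximum, over $\tilde r$ in a fixed interval, of
$$\hat G(\tilde r)=1-\frac1{\pi n}\sum_jp_{1j}^2-\frac1{(1-\pi)n}\sum_j(1-p_{2j})^2,\qquad p_{ij}=\frac{\pi\tilde r}{(1-\pi)\ell_{ij}+\pi\tilde r}.$$
The oracle value $\hat G(r)$ is unbiased for $H_\pi$. The following bound is our benchmark.

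**Proposition 1 (Bias of the variational estimator).** *Suppose $q_1\ne q_2$ and $r$ is interior to the interval. There is $c>0$ such that $E\max_{\tilde r}\hat G(\tilde r)-H_\pi\ge c/n$ for all $n$.*

*Proof.* See Appendix A.1.

Besides Xing (2021), the closest work is Kanamori et al. (2012), who minimize the asymptotic variance of $f$-divergence estimators in density ratio models. Birrell et al. (2020) discuss the bias of variational estimators. Micaletto (2026) bounds the finite-sample error of the optimal Bridge estimator in terms of the overlap. Rischard et al. (2018) estimate $\log r$ without bias, using a path of intermediate densities and a random amount of computation. To our knowledge, the least bias in our setting has not been studied.

Our use of polynomial approximation follows Lepski et al. (1999), Paninski (2003), Jiao et al. (2015) and Wu and Yang (2016). Han et al. (2016) apply it to divergences between unknown discrete distributions. The gain from $n$ to $n\log n$ is familiar from that literature, where the difficulty is a large alphabet. Here the sample space is arbitrary, and the difficulty is one unknown scalar.

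## 3 Unbiased estimators of $f$-divergences

In this section, "unbiased" means unbiased for all pairs with $\ell$ bounded away from $0$ and $\infty$. Every $D_f$ is finite on these pairs.

**Proposition 2 (Existence of unbiased estimators).** *Let $n_1,n_2\ge1$.*

*(a) $D_f$ has an unbiased estimator if and only if, for some real coefficients,*
$$f(u)=c\,(u-1)\log u+\sum_{k=1-n_2}^{n_1}c_ku^k.\tag{2}$$

*(b) No nonconstant function of $H_\pi$ has an unbiased estimator.*

*Proof.* See Appendix A.2.

So the Jeffreys divergence has an unbiased estimator, and so do the two $\chi^2$ divergences once $n_1,n_2\ge2$. The KL, Hellinger, Jensen–Shannon, total variation and harmonic divergences have none, at any sample size. By (b), neither does the error (1).

## 4 Reducing the bias via acceptance ratios

### 4.1 An estimator with exponentially small bias

For $t>0$ define
$$u_k(t)=\min(1,t/\ell_{1k}),\qquad v_k(t)=\min(1,\ell_{2k}/t),\qquad z_k=(1-\pi)u_k+\pi v_k.$$
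Their means are
$$a(t)=\int\min(q_1,tq_2/r)\,d\mu,\qquad b(t)=\frac rt\,a(t),\qquad s=(1-\pi)a+\pi b.$$
The relation between $a$ and $b$ is Bennett's (1976) acceptance ratio identity. We apply it at the random threshold $t=\ell(\omega)$, where it gives
$$a/b=q_1(\omega)/q_2(\omega).\tag{3}$$
Thus the *normalized* density ratio is a ratio of two means, each of which can be estimated without knowing $r$.

Inside $E_1$ and $E_2$, functions of $t$ are evaluated at $t=\ell(\omega)$. With $g=b/s$, identity (3) gives $\theta=E_1g$. We expand $g=b\sum_{j\ge0}(1-s)^j$, as in the two-coin algorithm of Gonçalves et al. (2017), and estimate each term.

**Definition 4.1 (Acceptance ratio estimator of $H_\pi$).** For $1\le m\le(n-1)/2$, with indices taken modulo $n$, let
$$\hat H_m=1-\frac1n\sum_{i=1}^nT_i,\qquad T_i=\sum_{j=1}^m v_{i+j}(\ell_{1i})\prod_{k=1}^{j-1}\{1-z_{i+k}(\ell_{1i})\}.$$

Computing $\hat H_m$ takes $O(nm)$ operations and no new density evaluations.

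**Proposition 3 (Bias and variance of $\hat H_m$).** *For every pair of densities,*
$$0\le E\hat H_m-H_\pi\le\theta e^{-\kappa m\theta},\qquad \operatorname{Var}\hat H_m\le\frac{5\theta}{\kappa n}.$$

*Proof.* See Appendix A.3.

This also gives a training loss with no inner maximization. Suppose a transformation $\phi^\dagger$ minimizes $E\hat H_m$ within some family, and let $\theta^*$ be the best overlap in that family. Proposition 3 implies that $\phi^\dagger$ has overlap at least $\theta^*(1-e^{-\kappa m\theta^*})$.

The variance can be reduced using the fact that sample labels are uninformative (Kong et al., 2003). Given the unordered list of all $2n$ ratios, an arrangement into two samples has probability proportional to the product of the ratios placed in the first. This law involves no unknown quantity. Let $\bar H_m$ be the average of $\hat H_m$ under it.

**Proposition 4 (No loss in asymptotic variance).** *$\bar H_m$ satisfies the bounds of Proposition 3. For every fixed pair, if $m\to\infty$ with $n$, then*
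$$\limsup_{n\to\infty}\,n\operatorname{Var}\bar H_m\le n\operatorname{Var}\hat G(r),$$
*where the right side does not depend on $n$.*

*Proof.* See Appendix A.4.

### 4.2 The least possible bias

Consider the estimators of $H_\pi$ whose mean square error is at most $V$ for every pair. Let $\beta(n,V,\epsilon)$ be the infimum, over these estimators, of the largest absolute bias among pairs with $\theta\ge\epsilon$.

**Proposition 5 (Least bias for $H_\pi$).** *There are $c,C,n_0>0$, depending only on $\pi$, with the following property. Let $n\ge n_0$, $24/(\kappa n)\le V<\infty$ and $0\le\epsilon\le\kappa/600$. Put*
$$N=n\min\{n,\log(n^2V)\}.$$
*Then*
$$\frac cN\,e^{-C(n\epsilon+\sqrt{N\epsilon})}\le\beta(n,V,\epsilon)\le\frac CN\,e^{-c(n\epsilon+\sqrt{N\epsilon})}.$$

*Proof.* See Appendix A.6.

For $\epsilon=0$ and $V$ polynomial in $n$, the least bias has order $1/(n\log n)$. Order $n^{-2}$ can be reached, but only with exponentially large mean square error. For fixed $\epsilon>0$ and polynomial $V$, the exponent in Proposition 3 with $m\asymp n$ is optimal up to a constant.

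One estimator combines these properties. For $V=24/(\kappa n)$ and $\epsilon=0$, the estimator built in the proof obeys the bias bound of Proposition 3 with $m=\lfloor(n-1)/4\rfloor$. It also lies within $O(n^{-5/8})$ of $\hat H_m$ in $L^2$. Its average over labels therefore has worst-case bias $O(1/(n\log n))$, exponentially small bias at each pair, and the asymptotic variance bound of Proposition 4.

## 5 Other choices of $f$-divergence

Let $\beta_n(f)$ be the infimum over all estimators of $\sup|E\hat D-D_f|$, where the supremum runs over pairs with $D_f<\infty$.

The divergence is bounded when $f(0+)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$ are finite. In that case define
$$\psi(a,b)=af'(\infty)+bf(0+)-bf(a/b).$$
This function is concave, nondecreasing and homogeneous of degree one, and it extends continuously by zero to both axes. Moreover $D_f=\psi(1,1)-\int\psi(q_1,q_2)\,d\mu$. For $H_\pi$ we have $\psi(a,b)=ab/\{(1-\pi)a+\pi b\}$.

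Let $\Pi_n$ be the polynomials of degree at most $n$ in each of two variables. Let $\mathcal E_n(\psi)$ be the uniform distance on $[0,1]^2$ from $\psi$ to $\Pi_n$.

**Proposition 6 (Least bias for general $f$).** *There is an absolute constant $C$ such that, for every bounded $f$-divergence and $n\ge2$,*
$$\frac{\psi(1,1)}{32n^2}\le\mathcal E_n(\psi)\le\beta_n(f)\le C\,\mathcal E_n(\psi)\log n.\tag{4}$$
*For the standard divergences, the exact orders as $n\to\infty$ are as follows.*

| Divergence | Order of $\beta_n(f)$ |
|---|---|
| Weighted harmonic | $n^{-2}$ |
| Weighted Jensen–Shannon | $n^{-2}$ |
| $1-\int q_1^\alpha q_2^{1-\alpha}d\mu$, $0<\alpha<1$ (Hellinger at $\alpha=1/2$) | $n^{-2\min(\alpha,1-\alpha)}$ |
| Total variation | $n^{-1}$ |
| KL | infinite for every $n$ |

*Proof.* See Appendix A.7.

## 6 Example: Two overlapping uniform densities

Let $q_1,q_2$ be uniform on two unit intervals whose intersection has length $\theta$, and let $\pi=1/2$. We read this as the limit of the common-support pairs in Appendix A.5, and maximize $\hat G$ over all $\tilde r>0$.

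Suppose $i$ and $j$ draws from the two samples fall in the intersection, and put $S=i+j$. Then $1-\sup\hat G=2ij/(nS)$, with value zero if $S=0$. Also $E(ij\mid S)=nS(S-1)/(4n-2)$. It follows that the biases of the variational estimator and of $\hat H_m$ are, respectively,
$$\frac{1-\theta-(1-\theta)^{2n}}{2n-1}\qquad\text{and}\qquad\theta(1-\theta)^m.$$
For $\theta=0.1$ and $m=(n-1)/2$ this gives:

| $n$ | Variational estimator | $\hat H_m$ |
|---|---|---|
| 51 | $8.9\times10^{-3}$ | $7.2\times10^{-3}$ |
| 201 | $2.2\times10^{-3}$ | $2.7\times10^{-6}$ |
| 1001 | $4.5\times10^{-4}$ | $1.3\times10^{-24}$ |

## 7 Conclusion

The bias observed by Xing (2021) cannot be removed exactly by any estimator based on the density ratios. It can be made exponentially small in $n\theta$, which is large whenever Bridge sampling is reliable, at no cost in asymptotic variance. Among bounded $f$-divergences, the harmonic and Jensen–Shannon divergences attain the smallest possible order of worst-case bias.

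### 7.1 Limitations and future works

We assume independent draws, and our lower bounds do not cover methods that exploit smoothness of the densities on $\mathbb R^d$. We do not know whether the logarithm in (4) is ever needed. Substituting $\hat H_m$ into (1) reintroduces bias through the reciprocal, and we have not determined the least bias for (1) itself. We have not tested $\hat H_m$ numerically as a training loss.

# Supplementary material

## A Proofs

### A.1 Proof of Proposition 1

Write $\tilde r=re^w$ and differentiate in $w$. Since $p_{ij}'=p_{ij}(1-p_{ij})$, both $\hat G'$ and $\hat G''$ are bounded by a constant depending only on $\pi$.

Let $d$ be the derivative at $w=0$. For a small enough constant $\lambda>0$, the point $w=\lambda d$ is admissible and increases $\hat G$ by at least $\lambda d^2/2$. The bias is therefore at least
$$\frac\lambda2\operatorname{Var}d=\frac{2\lambda}n\left[\frac{\operatorname{Var}_1\{p^2(1-p)\}}{\pi^2}+\frac{\operatorname{Var}_2\{p(1-p)^2\}}{(1-\pi)^2}\right].$$
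If both variances vanish, then $p/(1-p)$ is constant almost everywhere, so $q_1=q_2$. ∎

### A.2 Proof of Proposition 2

*Sufficiency in (a).* We have $E_1\ell^{-1}=1/r$ and $E_2\ell=r$. Hence $E_2(\ell/r)^k$ is the mean of $\prod_{j=2}^k(\ell_{11}/\ell_{1j})$ for $1\le k\le n_1$. It is the mean of $\prod_{j=2}^{1-k}(\ell_{2j}/\ell_{21})$ for $1-n_2\le k\le0$. The term $(u-1)\log u$ is estimated without bias by $\log(\ell_{11}/\ell_{21})$.

*Necessity in (a).* Fix $0<x<y$ and $z=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. Let $\ell$ take the values $x,z,y$ with $q_2$-probabilities
$$\frac{y-r}{y-x}-\lambda\tau,\qquad\tau,\qquad\frac{r-x}{y-x}-(1-\lambda)\tau,$$
and let $q_1=\ell q_2/r$. For each small $\tau\ge0$ this defines a pair for $r$ in an interval, and these intervals exhaust $(x,y)$ as $\tau\downarrow0$.

The $q_2$-probabilities are affine in $r$. So the mean of any estimator, as a function of $r$, belongs to
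$$\mathcal L=\operatorname{span}\{r^k:-n_1\le k\le n_2\}.$$
Suppose the estimator is unbiased. Taking $\tau=0$, and then subtracting this case from $\tau>0$, we get on $(x,y)$
$$(y-r)f(x/r)+(r-x)f(y/r)\in\mathcal L,\tag{5}$$
$$f(z/r)-\lambda f(x/r)-(1-\lambda)f(y/r)\in\mathcal L.\tag{6}$$

Put $\varphi(w)=f(e^w)$ and $\mathcal D=\prod_{k=-n_1}^{n_2}(\partial+k)$. For $\chi\in C_c^\infty(\mathbb R)$ define
$$h(z)=\int f(ze^{-w})\,\mathcal D\chi(w)\,dw=(\varphi*\mathcal D\chi)(\log z).$$
Integration by parts gives $\int e^{kw}\mathcal D\chi\,dw=0$ for $-n_1\le k\le n_2$. By (6), $h$ is affine on $[x,y]$ whenever $(\log x,\log y)$ contains the support of $\chi$. Hence $h$ is affine on $(0,\infty)$.

As $\chi$ is arbitrary, $\partial(\partial-1)\mathcal D\varphi=0$ in the sense of distributions. Solving this constant coefficient equation gives
$$f(u)=Au\log u+B\log u+\sum_{k=-n_2}^{n_1}c_ku^k.$$
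Modulo $\mathcal L$, the function in (5) now equals
$$-(A+B)(y-x)\log r+c_{-n_2}(y^{-n_2}-x^{-n_2})\,r^{n_2+1}.$$
Therefore $A+B=0$ and $c_{-n_2}=0$, which is (2).

*Part (b).* Suppose $\Gamma(H_\pi)$ has an unbiased estimator. Take a pair with $r=1$ and $H_\pi=h_0$. Replace each $q_i$ by $\lambda q_i$ plus mass $1-\lambda$ at a new point with $\ell=1$. The divergence becomes $\lambda h_0$, and the mean of the estimator is a polynomial in $\lambda$. Since $h_0$ can be arbitrarily close to $1$, $\Gamma$ is a polynomial on $[0,1)$.

In the family above with $\tau=0$,
$$1-H_\pi=\frac1{y-x}\left\{\frac{(y-r)x}{(1-\pi)x+\pi r}+\frac{(r-x)y}{(1-\pi)y+\pi r}\right\}.$$
This rational function of $r$ has a pole at $-(1-\pi)x/\pi\ne0$. So does $\Gamma(H_\pi)$, unless $\Gamma$ is constant. No element of $\mathcal L$ has such a pole. ∎

### A.3 Proof of Proposition 3

For every $t>0$,
$$s(t)=\int\Big(1-\pi+\frac{\pi r}t\Big)\min\Big(q_1,\frac{tq_2}r\Big)d\mu\ge\int\min\{(1-\pi)q_1,\pi q_2\}\,d\mu\ge\kappa\theta,\tag{7}$$
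because $\min(x,y)\ge xy/(x+y)$. Independence gives $E(T_i\mid\ell_{1i})=g\{1-(1-s)^m\}$. Therefore
$$E\hat H_m-H_\pi=E_1[g(1-s)^m].\tag{8}$$
The bias bound follows from (7) and $E_1g=\theta$.

Since $v_k\le z_k/\pi$, telescoping gives $0\le T_i\le1/\pi$. Hence $\operatorname{Var}T_i\le\theta/\pi$. Write $\xi_k=(\ell_{1k},\ell_{2k})$. The variable $T_i$ depends only on $\xi_i,\dots,\xi_{i+m}$, so terms at cyclic distance greater than $m$ are independent.

Let $1\le j\le m$, $t=\ell_{10}$ and $t'=\ell_{1j}$. Write $T_0=S+RT'$, where $S$ is the sum of the first $j-1$ terms and
$$R=\prod_{k=1}^{j-1}\{1-z_k(t)\},\qquad T'=\sum_{l=j}^mv_l(t)\prod_{k=j}^{l-1}\{1-z_k(t)\}\le\frac1\pi.$$
Since $j+m\le n-1$, $S$ is independent of $T_j$.

Given $t,t'$, the factor $R$ is independent of $(T',T_j)$. The conditional mean of $T'$ is at most $b(t)+g(t)\le2g(t)$, and that of $T_j$ is at most $g(t')$. Thus
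$$\operatorname{Cov}(T_0,T_j)\le E(RT'T_j)\le\frac2\pi E\big[\{1-s(t)\}^{j-1}\min\{g(t),g(t')\}\big].$$

Now $g(t)\le r/\{(1-\pi)t\}$, and the mean of $\min(r/t,r/t')$ over $t'$ is $b(t)$. Summing over $j$ therefore gives at most $(2/\kappa)E_1(b/s)=2\theta/\kappa$. Hence $n\operatorname{Var}\hat H_m\le\theta/\pi+4\theta/\kappa\le5\theta/\kappa$. ∎

### A.4 Proof of Proposition 4

Conditional expectation preserves the mean and does not increase the variance, which proves the first claim. For the second, scale invariance lets us take $r=1$.

Averaging $1-\hat H_m$ over permutations of $\xi_1,\dots,\xi_n$ gives $\sum_{j\le m}U_j$. Here $U_j$ is the U-statistic of order $j+1$ generated by the $j$th term of $T_0$. Its kernel lies in $[0,1]$ and has mean at most $(1-\kappa\theta)^{j-1}$. By Hoeffding (1948),
$$n\operatorname{Var}U_j\le(j+1)(1-\kappa\theta)^{j-1},$$
and each $U_j$ is within $o(n^{-1/2})$ of its linear projection in $L^2$.

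The square roots of these bounds are summable, so dominated convergence lets us add the projections. Up to a constant and an $L^2$ error $o(n^{-1/2})$, the result is
$$L(\chi)=\frac1n\sum_k\big\{g(\ell_{1k})-\chi(\ell_{1k})+\ell_{2k}\chi(\ell_{2k})\big\},\qquad\chi(x)=(1-\pi)E_1\Big[\frac b{s^2}\min\Big(1,\frac\ell x\Big)\Big].$$
To check this, note that $\xi_k$ contributes $g(\ell_{1k})$ as the threshold. In the other positions it contributes, up to a constant, the average over the threshold of
$$\frac{v_k}s-\frac{bz_k}{s^2}=(1-\pi)\frac{av_k-bu_k}{s^2}.$$
Finally, $a(t)\min(1,y/t)=y\,b(t)\min(1,t/y)$.

By (7), both $\chi(x)$ and $x\chi(x)$ are bounded. Direct substitution gives $1-\hat G(r)=L(\chi_0)$ with $\chi_0=g(1-\pi g)$. Also $E_1\chi=E_1[(1-\pi)ab/s^2]=E_1\chi_0$.

Put $\Delta=\chi-\chi_0$ and define the bounded kernel
$$J(x,y)=y\{\Delta(x)g(y)-g(x)\Delta(y)\}/\theta.$$
Its projections are $E_2J(x,\ell)=\Delta(x)$ and $E_1J(\ell,y)=-y\Delta(y)$. So with $U=n^{-2}\sum_{i,j}J(\ell_{1i},\ell_{2j})$, the statistic $\sum_jU_j+U$ equals $L(\chi_0)$ up to a constant and an $L^2$ error $o(n^{-1/2})$.

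Given $\{\ell_{1i},\ell_{2j}\}=\{x,y\}$, the two orders have probabilities proportional to $x$ and $y$. Since $xJ(x,y)+yJ(y,x)=0$, $U$ has mean zero given the pooled ratios. Hence $1-\bar H_m$ is the conditional expectation of $\sum_jU_j+U$, and its variance is at most $\operatorname{Var}\hat G(r)+o(1/n)$. ∎

### A.5 A reduction to two binomial samples

**Lemma.** *Suppose $\hat\theta$ has uniformly bounded mean. Suppose its absolute bias for $\int\psi(q_1,q_2)\,d\mu$ is at most $\beta$ whenever this integral is at least $\epsilon$. Then some $P\in\Pi_n$ satisfies $|P-\psi|\le\beta$ on $\{(a,b)\in(0,1)^2:\psi(a,b)>\epsilon\}$. If also $E\hat\theta^2\le M^2$ for every pair, then*
$$|P(a,b)|\le M(n+1)e^{2n(|a|+|b|)}\quad\text{on }\mathbb C^2.\tag{9}$$

*Proof.* Put $x=1/a-1$ and $y=1/b-1$. On three points, give $(\tilde q_1,\tilde q_2)$ the masses
$$(1,1),\qquad(x,\delta x),\qquad(\delta y,y).$$
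The ratios are $1,1/\delta,\delta$. As $\delta\to0$, the integral of $\psi$ tends to $\psi(a,b)$.

The mean of $\hat\theta$ is $p_\delta(x,y)/(Z_1Z_2)^n$, where $p_\delta$ is a polynomial of total degree at most $2n$. These polynomials are uniformly bounded on $[1,2]^2$, so a subsequence converges coefficientwise to some $p$. Along it, the mean tends to
$$P(a,b)=(ab)^np(1/a-1,1/b-1).$$
This is a Laurent polynomial with exponents at most $n$. It is bounded on $(0,1)^2$, so it has no negative exponents. The bias bound passes to the limit.

For (9), let $A_{ij}$ be the following event: exactly $i$ ratios in the first sample and $j$ in the second equal $1$, and the remaining ones equal $1/\delta$ and $\delta$ respectively. The number $\tau_{ij}^\delta=E(\hat\theta\mid A_{ij})$ does not depend on $(a,b)$. The probability of $A_{ij}$ tends to $B_i(a)B_j(b)$, where $B_i(a)=\binom nia^i(1-a)^{n-i}$.

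Since $\sup B_i\ge1/(n+1)$, the moment bound gives $\limsup_\delta|\tau_{ij}^\delta|\le M(n+1)$. The complement of $\bigcup A_{ij}$ contributes $o(1)$ to the mean, by the Cauchy–Schwarz inequality. Hence $P=\sum\tau_{ij}B_i(a)B_j(b)$ with $|\tau_{ij}|\le M(n+1)$. Now use $\sum_i|B_i(a)|\le(1+2|a|)^n$. ∎

### A.6 Proof of Proposition 5

Put $K=N/n$, so that $\log n\le K\le n$. Throughout, $n$ is large and constants depend only on $\pi$.

**Upper bound.** Let $m=\lfloor(n-1)/4\rfloor$, $k=\lfloor K/16\rfloor$ and $h=\lfloor m/k\rfloor$. With $\mathsf T_p$ the Chebyshev polynomial, define the Fejér polynomial
$$F_p(x)=\frac{1-\mathsf T_p(1-2x)}{2p^2x}.$$
It has degree $p-1$, all its zeros lie in $[0,1]$, and
$$F_p(0)=1,\qquad0\le F_p(x)\le\min\{1,1/(p^2x)\}\ \text{ on }[0,1],\qquad|F_p(2)|\le6^p.\tag{10}$$

For an integer $1\le\nu\le k$ to be chosen, let $p=\lfloor k/\nu\rfloor$ and write $F_p(1-x)^\nu=\sum_{j=0}^k\lambda_jx^j$. Then $\sum\lambda_j=1$. All zeros are nonnegative, so the coefficients alternate in sign and $\sum|\lambda_j|=|F_p(2)|^\nu\le6^k$. Our estimator is
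$$\tilde H=\sum_{j=0}^k\lambda_j\hat H_{m+jh}.$$

*Mean square error.* For $m\le m'\le2m$, the difference $D=\hat H_m-\hat H_{m'}$ satisfies $0\le D\le1-\hat H_{m'}\le1/\pi$. Proposition 3 gives
$$ED^2\le\min\{\theta^2+5\theta/(\kappa n),\ \pi^{-1}e^{-\kappa m\theta}\}\le Cn^{-3/2}.$$
Here we use the first bound when $\theta\le n^{-3/4}$ and the second otherwise. Since $6^k\le(n^2V)^{1/8}$ and $V\ge1/n$,
$$\|\tilde H-\hat H_m\|_2\le C(n^2V)^{1/8}n^{-3/4}\le Cn^{-1/8}\sqrt V.$$
The mean square error of $\hat H_m$ is at most $6/(\kappa n)\le V/4$. Hence that of $\tilde H$ is at most $V$.

*Bias.* By (8), the bias is $E_1[gQ(s)]$, where
$$Q(s)=(1-s)^mF_p\big(1-(1-s)^h\big)^\nu.$$
From (10) and $(1-s)^{-h}\ge1+hs$ we get
$$(1-s)^hF_p\big(1-(1-s)^h\big)\le1/(p^2hs).$$
As $\nu h\le m$, it follows that $0\le Q(s)\le\min\{e^{-ms},(p^2hs)^{-\nu}\}$.

Put $N'=\kappa km/8\asymp N$, so that $\kappa p^2h\ge N'/\nu^2$. By (7),
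$$0\le E\tilde H-H_\pi\le\theta\min\Big\{e^{-\kappa m\theta},\Big(\frac{\nu^2}{N'\theta}\Big)^\nu\Big\}.$$
We bound this for $\theta\ge\epsilon$ in two cases.

- If $n\epsilon\ge K$, then $n\epsilon\ge\sqrt{N\epsilon}$. For any $\nu$, the first bound is at most $Cn^{-1}e^{-\kappa m\epsilon/2}\le CN^{-1}e^{-\kappa m\epsilon/4}$.
- If $n\epsilon<K$, then $n\epsilon\le\sqrt{N\epsilon}<K$. Take $\nu=\max\{1,\lfloor c_1\sqrt{N\epsilon}\rfloor\}$. For small enough $c_1$ we have $\nu\le k$, and $\nu^2\le N'\epsilon/e$ whenever $\nu>1$. The second bound is then at most $\nu^2e^{1-\nu}/N'\le CN^{-1}e^{-\nu/2}$.

Both cases give the stated upper bound.

**Lower bound.** We use Chebyshev's formula (see Achieser, 1956). For $0<\alpha<\Lambda$, the least uniform error in approximating $1/s$ on $[\alpha,\Lambda]$ by polynomials of degree at most $k$ is
$$\frac{\Lambda-\alpha}{2\alpha\Lambda}\left(\frac{\sqrt\Lambda-\sqrt\alpha}{\sqrt\Lambda+\sqrt\alpha}\right)^k.\tag{11}$$

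Let $\hat H$ have mean square error at most $V$, and absolute bias at most $\beta$ when $\theta\ge\epsilon$. Apply the Lemma to $1-\hat H$ with $M=1+\sqrt V$. Set
$$\eta=\max(\epsilon,1/N),\qquad\Lambda=\max(\kappa K/n,600\eta)\le\kappa.$$

We restrict $P$ to the curve $x=\eta(1+2\zeta)$, $y=\eta(1+2/\zeta)$. On it, $s=x+y$ satisfies $xy=\eta s+3\eta^2$. The function
$$\frac12\Big\{P\Big(\frac x{1-\pi},\frac y\pi\Big)+P\Big(\frac y{1-\pi},\frac x\pi\Big)\Big\}$$
is a Laurent polynomial in $\zeta$ that is invariant under $\zeta\mapsto1/\zeta$. It is therefore a polynomial $R(s)$ of degree at most $n$.

For $s\in[6\eta,\Lambda]$, both arguments of $P$ lie in $(0,1)^2$. At both of them $\psi=xy/(\kappa s)>\epsilon$. Hence
$$\Big|R(s)-\frac\eta\kappa-\frac{3\eta^2}{\kappa s}\Big|\le\beta\quad\text{on }[6\eta,\Lambda].\tag{12}$$

For complex $s$ we may choose $|\zeta|\ge1$, so that $|x|+|y|\le|s|+6\eta$. By (9), $|R|\le M(n+1)e^{6n\Lambda/\kappa}$ on the circle $|s|=e\Lambda$.

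Now let $k=\lceil20n\Lambda/\kappa\rceil\ge20K$, and let $R_k$ be the Taylor polynomial of $R$ at zero of degree $k$. If $K=n$, then $R_k=R$. Otherwise $K=\log(n^2V)$, so $M(n+1)\le4\eta e^{3.5K}$. Cauchy's estimates then give
$$\sup_{[0,\Lambda]}|R-R_k|\le4\eta\,e^{3.5K+0.3k-k}\le0.49\,\eta e^{-0.3k}.$$

Put $\rho=\sqrt{6\eta/\Lambda}\le0.1$. By (11) and $\kappa\le1/4$, the polynomial $R_k$ differs from $\eta/\kappa+3\eta^2/(\kappa s)$ by at least $0.99\,\eta e^{-3k\rho}$ somewhere on $[6\eta,\Lambda]$. Together with (12), this yields
$$\beta\ge\tfrac12\eta\,e^{-3k\rho}.$$
Finally, $\eta\ge1/N$ and $k\rho\le Cn\sqrt{\Lambda\eta}\le C(1+n\epsilon+\sqrt{N\epsilon})$. ∎

### A.7 Proof of Proposition 6

The case $\psi=0$ is trivial, so normalize $\psi(1,1)=1$. Then $\psi>0$ off the axes. Write $\|\cdot\|$ for the uniform norm on $[0,1]^2$.

*Lower bounds in (4).* The Lemma with $\epsilon=0$ gives $\beta_n(f)\ge\mathcal E_n(\psi)$.

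Replacing $P\in\Pi_n$ by
$$P(a,b)-P(a,0)-P(0,b)+P(0,0)\tag{13}$$
makes it vanish on both axes and multiplies $\|\psi-P\|$ by at most $4$. For such a $P$, the function $\psi(s,s)-P(s,s)$ is a polynomial of degree at most $2n$ with derivative $1$ at zero. Markov's inequality states that $\|p'\|\le2d^2\|p\|$ on $[0,1]$ for polynomials of degree $d$. It gives
$$\|\psi-P\|\ge1/(8n^2),\tag{14}$$
and hence $\mathcal E_n(\psi)\ge1/(32n^2)$.

*Upper bound in (4).* Since $a(t)\ge q_1(\ell\le t)$ and $b(t)\ge q_2(\ell\ge t)$,
$$q_1(a\le x)\le x,\qquad q_2(b\le x)\le x.\tag{15}$$

Let $P\in\Pi_n$ vanish on both axes. Then $E_1[P(a,b)/a]$ has an unbiased estimator. To obtain it, take $t=\ell_{11}$ and replace each monomial $a^ib^j$ of $P/a$ by $u_2\cdots u_{i+1}v_1\cdots v_j$. By (3) and homogeneity, $\int\psi(q_1,q_2)\,d\mu=E_1[\psi(a,b)/a]$. So with $\Delta=\psi-P$, the absolute bias is at most $E_1(|\Delta|/a)$. We will also use $q_1/a=q_2/b$.

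Suppose that $|\Delta|\le\delta_1(a^\gamma+b^\gamma)+\delta_2$ for some $0<\gamma\le1$. We claim that
$$\beta_n(f)\le C(\delta_1/\gamma+\delta_2\log n).\tag{16}$$

Let $\tau=n^{-4}$ and $S=\{a<\tau\}$. Markov's inequality gives $|P|\le2n^2\|P\|a$. By (15), $E_1[|P|/a;S]\le2n^2\|P\|\tau$. By concavity and homogeneity,
$$E_1[\psi/a;S]\le\psi(q_1(S),q_2(S))\le\psi(\tau,1)\le\|\Delta\|+2n^2\|P\|\tau.$$
By (14) and $\|P\|\le1+\|\Delta\|$, the set $S$ contributes at most $C\|\Delta\|$. The same holds for $\{b<\tau\}$. By (15), the remaining set contributes at most
$$\delta_1E_1a^{\gamma-1}+\delta_1E_2b^{\gamma-1}+\delta_2E_1\frac1{\max(a,\tau)}\le\frac{2\delta_1}\gamma+\delta_2(1+4\log n).$$
This proves (16). Taking $\delta_1=0$ and $\delta_2=4\mathcal E_n(\psi)$ completes (4).

It remains to verify the table.

*Harmonic divergence.* Combine (4) with Proposition 5 for $V=e^n$ and $\epsilon=0$.

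*Jensen–Shannon divergence.* The lower bound is (4). With $w=\pi a+(1-\pi)b$, identity (3) gives
$$JS_\pi=\pi E_1(\log a-\log w)+(1-\pi)E_2(\log b-\log w).$$
Let $p=\lfloor n/2\rfloor$ and $d(x)=\int_x^1F_p(y)^2y^{-1}dy$. Then $\log x+d(x)$ is a polynomial of degree at most $n-1$. Substituting it for each logarithm gives a quantity that we can estimate without bias as above, with a threshold from either sample.

The function $d$ is nonnegative and nonincreasing, and $\int_0^1d=\int_0^1F_p^2\le2/p^2$ by (10). Since $w\ge\pi a$ and $w\ge(1-\pi)b$, (15) bounds the bias by $4/p^2$.

*The kernel $\psi=a^\alpha b^{1-\alpha}$.* The least uniform error for $x^\alpha$ on $[0,1]$ in degree $n$ has order $n^{-2\alpha}$ (Bernstein, 1938). Restricting to $a=1$ or $b=1$ gives the lower bound.

For the upper bound, let $P$ be the product of the best approximations to $a^\alpha$ and $b^{1-\alpha}$, each shifted to vanish at zero. Then (16) applies with $\gamma=\min(\alpha,1-\alpha)$, $\delta_1=O(n^{-2\gamma})$ and $\delta_2=O(n^{-2})$.

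*Total variation.* Here $\psi=\min(a,b)$. The least uniform error for $|x|$ on $[-1,1]$ has order $1/n$ (Bernstein, 1914). Restricting to $b=1/2$ gives the lower bound.

For the upper bound, write $a=\sin^2(x/2)$ and $b=\sin^2(y/2)$. Convolve $\psi$ in both angles with the Jackson kernel of degree at most $n$. This kernel is an even probability density with second moment $O(n^{-2})$. A shift of $x$ by $h$ changes $a$ by at most $|h|\sqrt a+h^2/4$. After the correction (13), bound (16) applies with $\gamma=1/2$, $\delta_1=O(1/n)$ and $\delta_2=O(n^{-2})$.

*KL divergence.* In the two-point family of A.2, take $y=1$ and let $x\to0$. The divergence tends to $-\log r$. If the bias were bounded, a subsequence of the means would converge to an element of $\mathcal L$ at bounded distance from $-\log r$ on $(0,1)$. But near zero, an element of $\mathcal L$ is either bounded or grows like a power of $1/r$. ∎
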